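# Lipschitz stability of optimal controls under mixed constraints without linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth parametric optimal control problems for ordinary differential equations, with endpoint equalities and mixed control-state inequalities. Linear independence of the active gradients is replaced by positive linear independence and a constant rank condition, so the multipliers of the inequalities need not be unique. We also assume controllability and second-order conditions for all multipliers. Then the solution and the costate are locally unique, Lipschitz continuous in $L^\infty$ and Bouligand differentiable in $L^s$, $s<\infty$. Conversely, suppose that additive perturbations of all constraints and linear perturbations of the cost are admitted. Then all these hypotheses follow from Lipschitz stability of a locally unique stationary minimizer, together with uniqueness of the adjoint function for the nearby problems. For pure control constraints, uniqueness of the adjoint function need not be assumed.

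## 1. Introduction

Parametric optimal control problems are commonly analyzed by applying Robinson's implicit function theorem [17] to the optimality system. The state, the control and all Lagrange multipliers then form a single unknown, so the method presupposes unique multipliers. For pointwise inequalities this is ensured by uniform linear independence of the active gradients with respect to the control. For control constraints, sufficient conditions of this kind were given in [3], and their necessity was shown in [4].

Malanowski [13, Theorem 10.1] treated mixed control-state constraints. He proved that linear independence, controllability and coercivity make solutions and multipliers Lipschitz continuous in $L^\infty$ and Bouligand differentiable in $L^s$, $s<\infty$. For sufficiently rich parametrizations he proved the converse. In closing, he suggested that weaker constraint qualifications might suffice if stability of the multipliers is not required.

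Linear independence fails in simple situations. It fails at a vertex of an octahedron, at the apex of a friction pyramid, and wherever two upper bounds on the same control cross.

In finite dimensions much is known about such cases. Kojima [11] obtained continuity of solutions under the Mangasarian–Fromovitz condition and a strong second-order condition for all multipliers. Robinson [18] showed that Lipschitz continuity can then fail. Liu [12] and Ralph and Dempe [16] recovered it by adding Janin's constant rank condition [8]. See also [10].

In optimal control, Dontchev and Hager [2] need no qualification for a fixed convex control set, but they require coercivity on all differences of admissible controls. The recent subregularity results for inequality control constraints in [15], surveyed in [9], retain linear independence. Constant rank conditions for mixed constraints have been used in first-order optimality conditions [1]. We know of no earlier characterization of stability for mixed constraints with dependent gradients.

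In this paper we give such a characterization, in terms of four conditions (B1)–(B4) which are strictly weaker than the hypotheses of [13].

- They imply Lipschitz continuity and Bouligand differentiability of the state, the control and the costate. The Lipschitz estimate holds in every $L^s$, $1\le s\le\infty$. The rank assumption of [13] on the endpoint conditions is not needed.
- Under additive perturbations, they are necessary for Lipschitz stability of the solution, provided that the nearby problems have unique adjoint functions. Neither differentiability nor continuity of any multiplier is assumed.
- For pure control constraints, and more generally under a condition (R) on the constraint functions, this proviso can be dropped.

Two features are specific to optimal control. The active gradients must have the same rank with respect to the state and control together as with respect to the control alone. Without this, even affine constraints and a strongly convex cost can give unstable solutions. Moreover, under (R), stability of the solution alone forces controllability, and hence uniqueness of the costate.

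Sections 2 and 3 introduce the assumptions. Section 4 eliminates the control and the nonunique multipliers. Stability is proved in Section 5, differentiability in Section 6, and necessity in Section 7. Section 8 contains the principal theorem and two examples showing its limits.

We use the following notation. For a matrix $M$ and an index set $J$, $M^J$ consists of the rows with indices in $J$. The transpose is $M^*$ and the Moore–Penrose inverse is $M^+$. Gradients of scalar functions are columns, and $\operatorname{supp}\nu=\{i\mid\nu^i\ne0\}$. We put $X^s=W^{1,s}(0,1;\mathbb R^n)\times L^s(0,1;\mathbb R^m)$ and
$$
\|y\|_{1,s}=\|y\|_\infty+\|\dot y\|_s,\quad \|(y,v)\|_{X^s}=\|y\|_{1,s}+\|v\|_s,\quad \|(y,v)\|_\circ^2=\|y\|_\infty^2+\|v\|_2^2 .
$$
The indicator of a set $E$ is $1_E$, and $c$ is a generic constant. Pointwise relations hold for almost all $t$.

## 2. Problem formulation and constraint qualifications

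Parameters are pairs $h=(h^0,h(\cdot))\in H=\mathbb R^r\times L^\infty(0,1;\mathbb R^r)$, with $\|h\|_s=|h^0|+\|h(\cdot)\|_s$. We study the following problem.

$(\mathrm O)_h$ Minimize
$$
F(z,h)=\int_0^1\varphi(z(t),h(t))\,dt+\psi(x(0),x(1),h^0)
$$
over $z=(x,u)\in X^\infty$, subject to
$$
\dot x-f(z,h)=0,\qquad \xi(x(0),x(1),h^0)=0, \tag{2.1}
$$
$$
\theta(z,h)\le0. \tag{2.2}
$$

Here $\xi$ takes values in $\mathbb R^{n_0}$, $n_0\ge0$, and $\theta$ in $\mathbb R^l$. For $\omega=(x,u,p,h)\in\mathbb R^{2n+m+r}$ put
$$
\mathcal H^0(\omega)=\varphi+\langle p,f\rangle,\qquad \mathcal H(\omega,\nu)=\mathcal H^0(\omega)+\langle\nu,\theta\rangle,\qquad \ell=\psi+\langle\varrho,\xi\rangle .
$$
Let $I(\omega)=\{i\mid\theta^i(x,u,h)=0\}$. If $\theta(x,u,h)\le0$, define
$$
\Lambda(\omega)=\{\nu\in\mathbb R^l_+\mid \operatorname{supp}\nu\subset I(\omega),\ D_u\mathcal H(\omega,\nu)=0\}.
$$
Otherwise put $\Lambda(\omega)=\emptyset$.

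We call $z\in X^\infty$ a *stationary point* if it satisfies (2.1) and there are $p\in W^{1,\infty}$, $\varrho\in\mathbb R^{n_0}$ and $\nu\in L^\infty$ such that
$$
\dot p+D_x\mathcal H=0,\qquad p(0)+D_{x(0)}\ell=0,\qquad -p(1)+D_{x(1)}\ell=0, \tag{2.3}
$$
$$
\nu(t)\in\Lambda(x(t),u(t),p(t),h(t)). \tag{2.4}
$$
We call $p$ the *adjoint function* and $(p,\varrho)$ the *costate*. Two assumptions are in force throughout.

**(I)** The functions $\varphi,f,\theta,\psi,\xi$, and their first derivatives in the state and control variables, are of class $C^1$ in all arguments.

**(II)** For a reference parameter $h_0$, a stationary point $z_0=(x_0,u_0)$ is given, with multipliers $(p_0,\varrho_0,\nu_0)$.

Write $A=D_xf$, $B=D_uf$, $\Upsilon=D_x\theta$, $\Theta=D_u\theta$, $\Xi_j=D_{x(j)}\xi$ and $\Xi y=\Xi_0y(0)+\Xi_1y(1)$. Unless another point is indicated, these are evaluated along the reference point. For $\alpha\ge0$ let
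$$
I_\alpha(t)=\{i\mid\theta^i(z_0(t),h_0(t))\ge-\alpha\}.
$$

Let $\mathcal K$ be the essential range of $\omega_0(t)=(x_0,u_0,p_0,h_0)(t)$. It is compact and contains $\omega_0(t)$ for almost all $t$. The graph of $\Lambda$ is closed and $\nu_0$ is bounded, so $\Lambda(\omega)\ne\emptyset$ on $\mathcal K$. A set $J\subset I(\omega)$ is called *supporting at* $\omega$ if it contains the support of an element of $\Lambda(\omega)$.

**(B1)** (*Constraint qualification*) For every $\omega=(z,p,h)\in\mathcal K$:

(a) if $\lambda\ge0$, $\operatorname{supp}\lambda\subset I(\omega)$ and $\Theta(z,h)^*\lambda=0$, then $\lambda=0$;

(b) for every set $J$ supporting at $\omega$,
$$
\operatorname{rank}D_z\theta^J(z',h')=\operatorname{rank}\Theta^J(z,h)\quad\text{for all }(z',h')\text{ near }(z,h).
$$

**(B2)** (*Controllability*) For every $a\in\mathbb R^{n_0}$ there is $(y,v)\in X^\infty$ with
$$
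\dot y=Ay+Bv,\qquad \Xi y=a,\qquad (\Upsilon y+\Theta v)^{I_0(t)}=0 .
$$

For example, (B1)(b) holds if $\theta=M\Gamma(x,u,h)-b(h)$, where $M$ is any constant matrix and $D_u\Gamma$ is surjective. Indeed, both ranks then equal $\operatorname{rank}M^J$. This covers the situations mentioned in the introduction.

**Lemma 2.1.** *If (B1) holds, there are $\alpha_0,\sigma,c>0$ with the following properties.*

(a) *The sets $\Lambda(\omega)$ are uniformly bounded for $\operatorname{dist}(\omega,\mathcal K)\le\sigma$. If $\nu_k\in\Lambda(\omega_k)$ and $\omega_k\to\omega\in\mathcal K$, then $\operatorname{dist}(\nu_k,\Lambda(\omega))\to0$.*

(b) *For almost all $t$, let $J\subset I_{\alpha_0}(t)$ contain the support of an element of $\Lambda(\omega_0(t))$. On the ball of radius $\sigma$ about $(z_0(t),h_0(t))$, the matrices $\Theta^J$ and $D_z\theta^J$ have the same constant rank. There $(\Theta^J)^+$ is of class $C^1$ and is bounded by $c$ together with its derivative.*

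*Proof.* An unbounded sequence of multipliers would, after normalization, contradict (B1)(a). The rest of (a) follows from the closed graph of $\Lambda$.

Fix $\bar\omega\in\mathcal K$. If $\omega$ is close to $\bar\omega$ and $\alpha$ is small, then $\theta^i(\omega)\ge-\alpha$ implies $i\in I(\bar\omega)$. Also, a set $J\subset I(\bar\omega)$ which contains the support of an element of $\Lambda(\omega)$ is supporting at $\bar\omega$. Otherwise there would be a sequence of multipliers supported in one nonsupporting set, and its cluster point would contradict (a).

So (B1)(b) applies to $J$. By lower semicontinuity of the rank, both matrices have the same constant rank near $\bar\omega$. The pseudoinverse is smooth on matrices of constant rank. A finite covering of $\mathcal K$ completes the proof. ∎

For $J$ as in (b), put
$$
N^J=(\Theta^J)^+\Upsilon^J,\qquad \Pi^J=\mathrm{Id}-(\Theta^J)^+\Theta^J .
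$$
Equality of the ranks gives
$$
\Upsilon^J=\Theta^JN^J,\qquad \Upsilon^Jy+\Theta^Jv=0\iff v=-N^Jy+\Pi^Jv. \tag{2.5}
$$
Consequently, if $D_u\mathcal H(\omega,\nu)=0$ and $\operatorname{supp}\nu\subset J$, then
$$
D_x\mathcal H(\omega,\nu)=D_x\mathcal H^0-(N^J)^*D_u\mathcal H^0,\qquad \Pi^JD_u\mathcal H^0=0. \tag{2.6}
$$
In particular, the adjoint equation does not depend on the choice of $\nu\in\Lambda(\omega)$. For $J=I_\alpha(t)$ we write $N_\alpha$ and $\Pi_\alpha$.

**Lemma 2.2.** *If (B1) and (B2) hold, there is $\alpha\in(0,\alpha_0]$ such that, for all $(a^1,a^2)\in L^1\times\mathbb R^{n_0}$, the system*
$$
\dot y-Ay-Bv=a^1,\qquad \Xi y=a^2,\qquad(\Upsilon y+\Theta v)^{I_\alpha(t)}=0
$$
*has a solution with $\|y\|_\infty+\|v\|_\infty\le c(\|a^1\|_1+|a^2|)$.*

*Proof.* Take pairs $(y_j,v_j)$ given by (B2) for a basis of $\mathbb R^{n_0}$, and solve
$$
\dot y=(A-BN_\alpha)y+B\Pi_\alpha v_j,\qquad y(0)=y_j(0).
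$$
The coefficients are uniformly bounded. They agree with those for $\alpha=0$ outside a set whose measure tends to zero with $\alpha$. Hence the solutions converge uniformly to $y_j$, and for small $\alpha$ their values $\Xi y$ span $\mathbb R^{n_0}$. With the controls $-N_\alpha y+\Pi_\alpha v_j$, this settles the case $a^1=0$.

In general, add the solution of $\dot y=(A-BN_\alpha)y+a^1$, $y(0)=0$, with the control $-N_\alpha y$. ∎

This value of $\alpha$ is fixed from now on.

**Bibliographical note.** Condition (B1)(a) is the pointwise Mangasarian–Fromovitz condition. Condition (B1)(b) differs from Janin's condition [8] in two ways: it concerns only supporting sets, and it compares two different Jacobians. Condition (B2) is that of [13] with $\alpha=0$.

## 3. Coercivity

Let $\mathcal M$ be the set of all $\nu\in L^\infty$ with $\nu(t)\in\Lambda(\omega_0(t))$. For $\nu\in L^\infty$ define
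$$
Q_\nu(y,v)=\int_0^1\big\langle(y,v),D^2_{zz}\mathcal H(\omega_0,\nu)(y,v)\big\rangle dt+\big\langle(y(0),y(1)),\ell''(y(0),y(1))\big\rangle,
$$
where $\ell''$ is the Hessian of $\ell$ in $(x(0),x(1))$ at the reference point. Put
$$
V_\nu=\{(y,v)\in X^2\mid \dot y=Ay+Bv,\ \Xi y=0,\ (\Upsilon y+\Theta v)^{\operatorname{supp}\nu(t)}=0\}.
$$

**(B3)** (*Legendre–Clebsch condition*) For all $\omega\in\mathcal K$ and $\nu\in\Lambda(\omega)$, the matrix $D^2_{uu}\mathcal H(\omega,\nu)$ is positive definite on $\ker\Theta^{\operatorname{supp}\nu}(\omega)$.

**(B4)** (*Coercivity*) There is $\gamma>0$ such that $Q_\nu(y,v)\ge\gamma\|(y,v)\|_\circ^2$ for all $\nu\in\mathcal M$ and $(y,v)\in V_\nu$.

Call $\nu\in\Lambda(\omega)$ *basic* if the rows of $\Theta^{\operatorname{supp}\nu}(\omega)$ are linearly independent. Under (B1)(a), $\Lambda(\omega)$ is a polytope whose vertices are the basic elements. Each of its elements is a convex combination of basic ones with no larger support. A basic element is determined by its support, so the choices of basic elements made below can be made measurably.

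**Lemma 3.1.** *If (B1) and (B3) hold, there are $K_0,\gamma_0,\sigma>0$ such that*
$$
\langle v,D^2_{uu}\mathcal H(\omega,\nu)v\rangle+K_0\sum_i\nu^i|\Theta^i(\omega)v|^2\ge\gamma_0|v|^2
$$
*whenever $\omega\in\mathcal K$, $|\omega'-\omega|\le\sigma$ and $\nu\in\Lambda(\omega')$.*

*Proof.* Otherwise the inequality fails for $K_0=k$, $\gamma_0=\sigma=1/k$ and unit vectors $v_k$. A cluster point gives $\omega\in\mathcal K$, $\nu\in\Lambda(\omega)$ and a unit vector $v\in\ker\Theta^{\operatorname{supp}\nu}(\omega)$ on which the Hessian is nonpositive. This contradicts (B3). ∎

The multipliers of a perturbed problem may be far from $\nu_0$, and their supports may change. The next lemma gives a form of coercivity which is insensitive to this. Put
$$
\mathfrak b_\nu=\sum_i\nu^i(\Upsilon^iy+\Theta^iv)^2,\qquad R=\|\dot y-Ay-Bv\|_1+|\Xi y| .
$$

**Lemma 3.2.** *If (B1)–(B4) hold, there are $K,\gamma',\sigma>0$ such that*
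$$
Q_\nu(y,v)+K\int_0^1\mathfrak b_\nu\,dt+KR^2\ge\gamma'\|(y,v)\|_\circ^2 \tag{3.1}
$$
*for all $(y,v)\in W^{1,1}\times L^2$ and all measurable $\nu$ with $\nu(t)\in\Lambda(\omega(t))$, where $|\omega(t)-\omega_0(t)|\le\sigma$.*

*Proof.* The constants $c$ in this proof do not depend on $K$. Let $\mathfrak a_\nu$ be the integrand of $Q_\nu$, and let $M=\|(y,v)\|_\circ$. Denote by $\underline\nu(t)>0$ the smallest positive component of a basic element of $\Lambda(\omega_0(t))$, with $\underline\nu(t)=1$ if there is none. For $K\ge\max\{1,2K_0\}$ put
$$
E=\{t\mid\underline\nu(t)<K^{-1/2}\}\cup\{t\mid\operatorname{dist}(\nu(t),\Lambda(\omega_0(t)))>K^{-2}\}.
$$
If $\sigma$ is small, depending on $K$, the second set has measure at most $1/K$ for all admissible $\nu$. Indeed, along any sequence with $\sigma\to0$, the distance tends to zero almost everywhere by Lemma 2.1(a). Thus $\operatorname{meas}E\le\varepsilon_K$, where $\varepsilon_K\to0$ as $K\to\infty$.

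The expression $\mathfrak a_\nu+K\mathfrak b_\nu$ is affine in $\nu$. Hence, for $t\notin E$, we can choose a basic $\widehat\nu(t)\in\Lambda(\omega_0(t))$ such that
$$
\mathfrak a_\nu+K\mathfrak b_\nu\ge\mathfrak a_{\widehat\nu}+K\mathfrak b_{\widehat\nu}-cK^{-1}(|y|^2+|v|^2).
$$
On $E$ choose any basic $\widehat\nu(t)$. There Lemma 3.1 gives $\mathfrak a_\nu+K\mathfrak b_\nu\ge\frac12\gamma_0|v|^2-c|y|^2$.

Put $v'=v1_{E^c}$ and $\beta^2=K\int_{E^c}\mathfrak b_{\widehat\nu}\,dt$. The left side of (3.1) is at least
$$
Q_{\widehat\nu}(y,v')+\tfrac12\gamma_0\|v1_E\|_2^2+\beta^2+KR^2-c(\varepsilon_K+K^{-1})M^2. \tag{3.2}
$$

With $J=\operatorname{supp}\widehat\nu(t)$, define $\widetilde v=v'-(\Theta^J)^+(\Upsilon^Jy+\Theta^Jv')$. Then $(y,\widetilde v)$ satisfies the pointwise constraints of $V_{\widehat\nu}$, and
$$
\|\widetilde v-v'\|_2+\|\widetilde v-v\|_1\le c(K^{-1/4}\beta+\varepsilon_K^{1/2}M).
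$$
Lemma 2.2 removes the residuals in the state equation and the endpoint condition. So the $\circ$-distance from $(y,v')$ to $V_{\widehat\nu}$ is at most $c(R+K^{-1/4}\beta+\varepsilon_K^{1/2}M)$. By (B4) and Young's inequality,
$$
Q_{\widehat\nu}(y,v')\ge\tfrac12\gamma\|(y,v')\|_\circ^2-c(R^2+K^{-1/2}\beta^2+\varepsilon_KM^2).
$$
Substituting this in (3.2) and taking $K$ large gives (3.1). ∎

**Remark 3.3.** Conditions (III) and (A1)–(A3) of [13] imply (B1)–(B4). Indeed, (A1) gives linear independence of the rows of $\Theta^{I(\omega)}$ at every $\omega\in\mathcal K$. Hence (B1) holds and $\mathcal M=\{\nu_0\}$. Condition (A2) implies (B2). Passing to the limit in [13, Lemma 3.3] gives (B3), and [13, (3.22)] gives (B4).

The converse fails. Take a prescribed initial state, a free final state, linear dynamics, a strongly convex integrand and an octahedron as the control set. Then (B1)–(B4) hold, but (A1) fails if the control stays at a vertex on a set of positive measure.

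**Bibliographical note.** Requiring the strong second-order condition for all multipliers goes back to Kojima [11]. Lemma 3.1 is the usual Finsler penalization argument.

## 4. Elimination of the control and of the multipliers

We use a known fact [5], [19, Section 4.1]. A continuous selection of finitely many $C^1$ functions on an open convex set is directionally differentiable, and any common Lipschitz constant of these functions is a Lipschitz constant of the selection.

Write $\pi=(x,p,h)$ and $\pi_0(t)=(x_0,p_0,h_0)(t)$.

**Lemma 4.1.** *If (B1) and (B3) hold, there are $\sigma_0,\sigma>0$ with the following property. For almost all $t$ and for $|\pi-\pi_0(t)|\le\sigma$, there is exactly one $u=U(t,\pi)$ such that*
$$
|u-u_0(t)|\le\sigma_0,\qquad \Lambda(x,u,p,h)\ne\emptyset .
$$
*The function $U$ is measurable in $t$, Lipschitz in $\pi$ uniformly in $t$, and directionally differentiable in $\pi$.*

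*Proof.* Fix $\bar\omega\in\mathcal K$, with components $\bar u$ and $\bar\pi$. Let $\omega$ be close to $\bar\omega$ and $\nu\in\Lambda(\omega)$. Let $u'=u+v$ be close to $\bar u$, with $\theta(x,u',h)\le0$.

If $\nu^i>0$, then $\theta^i(x,u',h)=\Theta^i(\bar\omega)v+o(1)|v|$, where $o(1)$ tends to zero with the size of the neighborhoods. This number is small and nonpositive, so $-\theta^i\ge K_0(\theta^i)^2$. Expanding $\mathcal H$ in $u$ and using Lemma 3.1, we obtain
$$
\mathcal H^0(x,u',p,h)-\mathcal H^0(x,u,p,h)\ge\tfrac14\gamma_0|v|^2. \tag{4.1}
$$
This proves uniqueness in a small closed ball about $\bar u$.

Minimize $\mathcal H^0$ over the feasible points of this ball. By (B1)(a), there are feasible points tending to $\bar u$ as $\pi\to\bar\pi$. By (4.1) at $\bar\omega$, the minimizers also tend to $\bar u$. They are therefore interior to the ball, and they have multipliers because (B1)(a) persists nearby. This defines $U(\pi)$. It is continuous by uniqueness and the boundedness of the multipliers.

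For $\pi$ near $\bar\pi$, choose a basic $\nu\in\Lambda(x,U(\pi),p,h)$, and let $J=\operatorname{supp}\nu$. As in Lemma 2.1, $J$ is supporting at $\bar\omega$. By (B1)(b), $\Theta^J(\bar\omega)$ has independent rows. So exactly one element $\bar\nu_J$ of $\Lambda(\bar\omega)$ is supported in $J$, and $\nu$ is close to it. By (B3), the system
$$
D_u\mathcal H(x,u,p,h,\nu)=0,\qquad\theta^J(x,u,h)=0,\qquad\nu^i=0\ \ (i\notin J) \tag{4.2}
$$
has a nonsingular Jacobian in $(u,\nu)$ at $(\bar u,\bar\nu_J)$. Its local solution $(U_J,\nu_J)$ is a $C^1$ function of $\pi$, and $(U(\pi),\nu)=(U_J,\nu_J)(\pi)$. Thus $U$ is a continuous selection of finitely many $C^1$ functions.

Finally, cover $\mathcal K$ by finitely many such neighborhoods. Let $\sigma_0$ be small relative to a Lebesgue number of the covering, and assign one of the neighborhoods measurably to each $\omega_0(t)$. By Lipschitz continuity, $|U-u_0(t)|\le\sigma_0$ when $\sigma$ is small. ∎

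Denote by $\mathcal E$ the pair of left sides in (2.1), and by $\mathcal A$ the triple of left sides in (2.3). Functions in these residuals are measured in $L^1$. By (2.6), $\mathcal A$ does not depend on the choice of the multiplier in (2.4).

**Lemma 4.2.** *Assume (B1) and (B2). For $k=1,2$, let $(z_k,p_k,\varrho_k,\nu_k,h_k)$ satisfy (2.4), with $x_k,p_k\in W^{1,1}$. Suppose that $\|z_k-z_0\|_\infty$ and $\|h_k-h_0\|_\infty$ are at most a sufficiently small $\sigma$, and that $\|p_1-p_0\|_\infty+|\varrho_1-\varrho_0|\le1$. Then the differences satisfy*
$$
\|\Delta p\|_\infty+|\Delta\varrho|\le c(\|\Delta z\|_\circ+\|\Delta h\|_1+\|\Delta\mathcal A\|).
$$

*Proof.* For small $\sigma$, both multipliers are supported in $I_\alpha(t)$. Apply (2.6) with this set and subtract. For $q=\Delta p$ and $\varpi=\Delta\varrho$ we find that the four quantities
$$
\dot q+(A-BN_\alpha)^*q,\quad \Pi_\alpha B^*q,\quad q(0)+\Xi_0^*\varpi,\quad -q(1)+\Xi_1^*\varpi
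$$
have norms at most $cD$. Here the first two are measured in $L^1$, and
$$
D=\|\Delta z\|_\circ+\|\Delta h\|_1+\|\Delta\mathcal A\|+\sigma(\|q\|_\infty+|\varpi|).
$$
In this subtraction, differences of coefficients multiply $(p_1,\varrho_1)$, so no bound on $(p_2,\varrho_2)$ is needed.

Take $(y,v)$ from Lemma 2.2, with $a^1=0$ and $a^2$ a unit vector. Then $\dot y=(A-BN_\alpha)y+B\Pi_\alpha v$. Integrating the derivative of $\langle q,y\rangle$ gives $|\langle\varpi,a^2\rangle|\le cD$. Hence $|\varpi|+|q(0)|\le cD$, and Gronwall's inequality gives $\|q\|_\infty\le cD$. For small $\sigma$, the last term of $D$ can be absorbed. ∎

**Bibliographical note.** The local part of Lemma 4.1 follows [11], [12] and [16]. The proof is included because (B1)(b) is imposed only on supporting sets.

## 5. Lipschitz stability of solutions

In this section and the next, (B1)–(B4) are assumed. Let $w=(x,p)\in W^{1,1}$ and $w_0=(x_0,p_0)$. Call $(w,\varrho,h)$ *admissible* if
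$$
\|w-w_0\|_\infty,\ |\varrho-\varrho_0|,\ \|h-h_0\|_\infty\le\sigma,
$$
where $\sigma$ is sufficiently small. To such a triple we assign the control $u=U(t,x,p,h)$, a measurable multiplier $\nu$ satisfying (2.4), and the residual $\mathcal R(w,\varrho,h)=(\mathcal E,\mathcal A)$.

By (2.6) and Lemma 4.1, the equation $\mathcal R=0$ is a boundary value problem
$$
\dot w=\Phi(t,w,h(t)),\qquad \mathcal B(w(0),w(1),\varrho,h^0)=0. \tag{5.1}
$$
Here $\mathcal B$ is a $C^1$ function with values in $\mathbb R^{2n+n_0}$, and $\Phi$ has the properties stated for $U$ in Lemma 4.1.

**Lemma 5.1.** *Let $(w,\varrho,h)$ be admissible and $z=(x,u)$. Put*
$$
\mathcal L(z')=F(z',h)-\int_0^1\langle p,\dot x'-f(z',h)\rangle dt+\langle\varrho,\xi(x'(0),x'(1),h^0)\rangle .
$$
*If $z'\in W^{1,1}\times L^\infty$ is uniformly close to $z_0$ and $\theta(z',h)\le0$, then*
$$
\mathcal L(z')-\mathcal L(z)-\langle\mathcal A,x'-x\rangle+K\|\mathcal E(z')-\mathcal E(z)\|^2\ge\tfrac14\gamma'\|z'-z\|_\circ^2. \tag{5.2}
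$$
*Here $\mathcal A$ acts on $y$ through $(y(\cdot),y(0),y(1))$.*

*Proof.* Put $(y,v)=z'-z$. Taylor's formula and integration by parts give
$$
\mathcal L(z')-\mathcal L(z)=\langle\mathcal A,y\rangle+\tfrac12Q_\nu(y,v)-\int_0^1\langle\nu,\theta(z',h)\rangle dt+o(1)\|(y,v)\|_\circ^2 .
$$
The term $o(1)$ tends to zero uniformly as the neighborhoods shrink. As in the proof of (4.1),
$$
-\langle\nu,\theta(z',h)\rangle\ge K\sum_i\nu^i\theta^i(z',h)^2\ge\tfrac12K\mathfrak b_\nu-o(1)(|y|^2+|v|^2).
$$
Also $\|\mathcal E(z')-\mathcal E(z)\|^2\ge\frac12R^2-o(1)\|(y,v)\|_\circ^2$. Now apply Lemma 3.2. ∎

**Proposition 5.2.** *Any two admissible triples with the same $h$ satisfy*
$$
\|\Delta w\|_\infty+|\Delta\varrho|\le c\|\Delta\mathcal R\| .
$$

*Proof.* Write (5.2) at each triple, with $z'$ taken from the other one, and add. The costs cancel, and we get
$$
\|\Delta z\|_\circ^2\le c\|\Delta\mathcal R\|\,\big(\|\Delta z\|_\circ+\|\Delta p\|_\infty+|\Delta\varrho|+\|\Delta\mathcal R\|\big).
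$$
By Lemma 4.2, $\|\Delta p\|_\infty+|\Delta\varrho|\le c(\|\Delta z\|_\circ+\|\Delta\mathcal R\|)$. Hence $\|\Delta z\|_\circ\le c\|\Delta\mathcal R\|$, and the assertion follows. ∎

**Theorem 5.3.** *If (B1)–(B4) hold, there are $\sigma_1,\sigma_2,c>0$ with the following property. For $\|h-h_0\|_\infty\le\sigma_1$, problem $(\mathrm O)_h$ has exactly one stationary point $z_h$ with $\|z_h-z_0\|_{X^\infty}\le\sigma_2$. Its costate $(p_h,\varrho_h)$ is unique. For all such $h_1,h_2$ and all $s\in[1,\infty]$,*
$$
\|z_{h_1}-z_{h_2}\|_{X^s}+\|p_{h_1}-p_{h_2}\|_{1,s}+|\varrho_{h_1}-\varrho_{h_2}|\le c\|h_1-h_2\|_s. \tag{5.3}
$$
*Moreover, every feasible $z$ with $\|z-z_0\|_\infty\le\sigma_2$ satisfies*
$$
F(z,h)\ge F(z_h,h)+\tfrac14\gamma'\|z-z_h\|_\circ^2. \tag{5.4}
$$

*Proof.* Let $\zeta=(w(0),\varrho)$ range over a closed ball of small radius $\rho$ about $\zeta_0=(w_0(0),\varrho_0)$. For $h$ near $h_0$, Gronwall's inequality shows that the differential equation in (5.1) has an admissible solution on $[0,1]$. Let $S_h(\zeta)$ be the corresponding value of $\mathcal B$. This continuous mapping acts between spaces of equal dimension, and Proposition 5.2 gives
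$$
|\zeta-\zeta'|\le c|S_h(\zeta)-S_h(\zeta')| .
$$
By invariance of domain, its range contains the open ball of radius $\rho/c$ about $S_h(\zeta_0)$. Since $S_h(\zeta_0)=O(\|h-h_0\|_\infty)$, problem (5.1) has a solution $(w_h,\varrho_h)$ when $\sigma_1$ is small. It defines a stationary point $z_h$.

The residual of $(w_{h_2},\varrho_{h_2})$ for the parameter $h_1$ is at most $c\|h_1-h_2\|_1$. So Proposition 5.2 gives $\|\Delta w\|_\infty+|\Delta\varrho|\le c\|\Delta h\|_1$. By Lipschitz continuity of $U$ and $\Phi$,
$$
|\Delta u(t)|+|\Delta\dot w(t)|\le c(\|\Delta h\|_1+|\Delta h(t)|).
$$
This proves (5.3). In particular, $\|z_h-z_0\|_{X^\infty}<\sigma_2$ if $\sigma_1$ is small relative to $\sigma_2$.

Consider any stationary point in the ball of radius $\sigma_2$, with any costate. Comparison with the reference point by Lemma 4.2 shows that the corresponding triple is admissible. By Lemma 4.1 it solves (5.1), so Proposition 5.2 gives uniqueness. Finally, (5.4) is (5.2) with zero residuals. ∎

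**Bibliographical note.** Shooting was used for mixed constraints in [14], under linear independence and assumptions on the junction points. Lemma 5.1 extends the growth arguments of [2] and [13, Section 7].

## 6. Differentiability of solutions

A mapping is *Bouligand differentiable* at $\bar h$ if its increment in the direction $g$ equals a positively homogeneous function of $g$ plus $o(\|g\|_\infty)$.

For $g\in H$ and $\nu\in\mathcal M$, put $\chi(y,v)=\Upsilon y+\Theta v+D_h\theta\,g$ and consider the following problem.

$(\mathrm L)_{g,\nu}$ Minimize
$$
\tfrac12Q_\nu(y,v)+\int_0^1\langle(y,v),D^2_{zh}\mathcal H(\omega_0,\nu)g\rangle dt+\langle(y(0),y(1)),D^2_{(x(0),x(1))h}\ell\,g^0\rangle
$$
over $X^2$, subject to
$$
\dot y=Ay+Bv+D_hf\,g,\qquad \Xi y+D_h\xi\,g^0=0,
$$
$$
\chi^i(y,v)\le0\ \text{ for } i\in I_0(t),\qquad \chi^i(y,v)=0\ \text{ if }\nu^i(t)>0 .
$$

**Theorem 6.1.** *If (B1)–(B4) hold, then for every $s<\infty$ the mapping*
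$$
h\mapsto(z_h,p_h,\varrho_h)\in X^s\times W^{1,s}\times\mathbb R^{n_0}
$$
*is Bouligand differentiable at every point of a neighborhood of $h_0$. The differential of $z_h$ at $h_0$ in the direction $g$ is the unique solution of $(\mathrm L)_{g,\nu}$, for any $\nu\in\mathcal M$ such that*
$$
\nu(t)\in\operatorname{argmax}\{\langle\mu,D_h\theta(t)g(t)\rangle\mid\mu\in\Lambda(\omega_0(t))\}. \tag{6.1}
$$

*Proof.* Fix $\bar h$ near $h_0$, and denote the corresponding solution by bars. Let $\epsilon(t,\rho)$ be the supremum, over $0<|\pi'|\le\rho$, of
$$
|\pi'|^{-1}\big|(\Phi,U)(t,\bar\pi(t)+\pi')-(\Phi,U)(t,\bar\pi(t))-(\Phi,U)'(t,\bar\pi(t);\pi')\big| .
$$
This function is bounded and measurable in $t$. It tends to zero with $\rho$, because directional derivatives of a Lipschitz function in finite dimensions are uniform over directions. Hence $\|\epsilon(\cdot,\rho)\|_s\to0$ for $s<\infty$.

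By (5.3), the difference quotients of $(w_h,\varrho_h)$ in a direction $g$ have a uniformly convergent subsequence. Its limit $(w',\varpi)$ has norm at most $c\|g\|_\infty$. By dominated convergence,
$$
\dot w'=\Phi'(t,\bar\pi(t);w',g),\qquad D\mathcal B\,(w'(0),w'(1),\varpi,g^0)=0 .
$$
Therefore
$$
\|\mathcal R(\bar w+w',\bar\varrho+\varpi,\bar h+g)\|\le c\|g\|_\infty\|\epsilon(\cdot,c\|g\|_\infty)\|_1+o(\|g\|_\infty)=o(\|g\|_\infty).
$$
Proposition 5.2 now gives
$$
\|w_{\bar h+g}-\bar w-w'\|_\infty+|\varrho_{\bar h+g}-\bar\varrho-\varpi|=o(\|g\|_\infty).
$$
Applied to $\tau(g,w',\varpi)$ with $\tau\downarrow0$, this shows that the limit is unique, and hence positively homogeneous in $g$. The remainders for $u$ and $\dot w$ are bounded pointwise by
$$
o(\|g\|_\infty)+c\|g\|_\infty\epsilon(t,c\|g\|_\infty).
$$
This proves differentiability.

Now let $\bar h=h_0$, and denote the differential by $(y,v,q,\varpi)$. Fix $t$ and use the local construction of Lemma 4.1 at $\omega_0(t)$. Along some sequence $\tau_k\downarrow0$, the same set $J$ occurs in (4.2) at all points $\pi_0(t)+\tau_k(y,q,g)(t)$. Let $\mu\in\Lambda(\omega_0(t))$ be the value of $\nu_J$ at $\pi_0(t)$, and let $\kappa$ be its derivative in this direction. Then $\chi=\chi(y,v)$ and $\kappa$ satisfy
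$$
\chi^J=0,\qquad \chi^{I_0(t)}\le0,\qquad \operatorname{supp}\kappa\subset J,\qquad \kappa^i\ge0\ \text{ if }\mu^i=0,
$$
and
$$
(-\dot q,0)=D^2_{zz}\mathcal H(\omega_0,\mu)(y,v)+D^2_{zh}\mathcal H(\omega_0,\mu)g+(A^*q,B^*q)+D_z\theta^*\kappa. \tag{6.2}
$$

Let $\nu$ satisfy (6.1). By (2.5), $D_z\theta^*(\nu-\mu)=0$. Hence
$$
0\ge\langle\nu,\chi\rangle=\langle\nu-\mu,\chi\rangle=\langle\nu-\mu,D_h\theta\,g\rangle\ge0 .
$$
Thus $(y,v)$ is feasible for $(\mathrm L)_{g,\nu}$. For any other feasible pair, with constraint values $\widetilde\chi$, we have $\langle\mu,\widetilde\chi\rangle=\langle\nu,\widetilde\chi\rangle=0$. So both $\chi$ and $\widetilde\chi$ vanish on $J'=\operatorname{supp}\mu\cup\operatorname{supp}\nu$.

The matrix $D_z\theta^{J'}$ has constant rank near $(z_0(t),h_0(t))$. Hence $\nu-\mu$ extends to a $C^1$ function $\lambda(z,h)$, supported in $J'$, with $D_z\theta(z,h)^*\lambda(z,h)=0$. Differentiate this identity in the direction $(y,v,g)$. It follows that (6.2) remains true with $\mu$ replaced by $\nu$ and $\kappa$ by some $\widehat\kappa$, where $\widehat\kappa-\kappa$ is supported in $J'$. Consequently,
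$$
\langle\widehat\kappa,\widetilde\chi-\chi\rangle=\sum_{i\in J\setminus J'}\kappa^i\widetilde\chi^i\le0 .
$$
Multiply the modified equation (6.2) by the difference of the two feasible pairs, and integrate using the linearized transversality conditions. The first variation of the cost in $(\mathrm L)_{g,\nu}$ is then seen to be nonnegative. The difference belongs to $V_\nu$, so (B4) shows that $(y,v)$ is the unique minimizer. ∎

**Bibliographical note.** The choice of a multiplier by a linear program, as in (6.1), is the one used in [16]. Under linear independence, $(\mathrm L)_{g,\nu}$ is the problem of [13, Theorem 8.1]. An example given there shows that $s=\infty$ must be excluded.

## 7. Necessary conditions of stability

We now admit the additive perturbations of [13, (9.2)]. Let $\delta=(d^1,d^2,d^3,e^1,e^2,e^3,e^4)$, and let $\|\delta\|$ be the largest of the supremum norms of its components. Problem $(\mathrm O)_{h,\delta}$ has the constraints
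$$
\dot x-f=d^1,\qquad\xi=d^2,\qquad\theta\le d^3,
$$
and the cost
$$
F(z,h)-\int_0^1\big(\langle e^1,x\rangle+\langle e^4,u\rangle\big)dt-\langle e^2,x(0)\rangle-\langle e^3,x(1)\rangle .
$$
Thus $e^1,e^2,e^3$ become the right sides of (2.3), and $D_u\mathcal H=e^4$. We consider three properties.

**(P)** There are $\sigma_1,\sigma_2,L>0$ such that, for $\|h-h_0\|_\infty\le\sigma_1$ and $\|\delta\|\le\sigma_1$, problem $(\mathrm O)_{h,\delta}$ has exactly one stationary point $z_{h,\delta}$ with $\|z_{h,\delta}-z_0\|_{X^\infty}\le\sigma_2$. This point is a local minimizer in $X^\infty$, and
$$
\|z_{h,\delta}-z_{h,\delta'}\|_{X^\infty}\le L\|\delta-\delta'\| .
$$

**(U)** For all $(h,\delta)$ near $(h_0,0)$, the adjoint function associated with $z_{h,\delta}$ is unique.

**(R)** For every $\omega=(z,p,h)\in\mathcal K$, the matrices $D_z\theta^{I(\omega)}$ and $\Theta^{I(\omega)}$ have equal rank at each point near $(z,h)$.

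Property (R) is automatic if $\theta$ does not depend on $x$. Throughout this section (P) is assumed. When (U) is used, $\sigma_1$ is taken so small that (U) holds on the whole parameter ball.

A *test point of accuracy $\varepsilon$* is a tuple $(z,p,\varrho,\nu,h,J)$ with $z\in X^\infty$, $p\in W^{1,\infty}$ and $0\le\nu\in L^\infty$, where $J(t)$ is a measurable index set, such that:

- $\|z-z_0\|_{X^\infty}\le\varepsilon$ and $\|h-h_0\|_\infty\le\varepsilon$;
- $D_u\mathcal H$ and the left sides of (2.1) and (2.3) have supremum norms at most $\varepsilon$;
- $\operatorname{supp}\nu(t)\subset J(t)$, and $\theta^i(z(t),h(t))\ge-\varepsilon$ for $i\in J(t)$.

The multipliers need not be close to the reference ones.

For $\varepsilon>0$, define the *associated perturbation* $\delta$ by the residuals of the equations and by
$$
(d^3)^i=\theta^i\ \text{ for }i\in J(t),\qquad (d^3)^i=\max\{\theta^i,0\}+\varepsilon\ \text{ for }i\notin J(t).
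$$
Then $\|\delta\|\le c\varepsilon$, and $z$ is stationary for $(\mathrm O)_{h,\delta}$. The constraints in $J(t)$ are active, and the others are slack by at least $\varepsilon$.

Fix $\varepsilon_0>0$ so that, for accuracy $2\varepsilon_0$, both $(h,\delta)$ and $z$ lie strictly inside the balls in (P). From now on, a *test point* is one of accuracy $\varepsilon_0$. Adding a small $\varepsilon'>0$ to $\nu^i(t)$ for all $i\in J(t)$ keeps the accuracy within $2\varepsilon_0$. We call this *raising* the multiplier.

Let $\eta=(y,v,q,\varpi,\lambda)$, where $(y,v)\in X^\infty$, $q\in W^{1,\infty}$, and $\lambda\in L^\infty$ is supported in $J(t)$. With all coefficients evaluated at the test point, put
$$
\mathcal D\eta=\begin{pmatrix}
\dot y-Ay-Bv\\ \Xi y\\ (\Upsilon y+\Theta v)^{J(t)}\\
\dot q+A^*q+\mathcal H_{xx}y+\mathcal H_{xu}v+\Upsilon^*\lambda\\
(q(0)+\Xi_0^*\varpi,\ -q(1)+\Xi_1^*\varpi)+\ell''(y(0),y(1))\\
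\mathcal H_{ux}y+\mathcal H_{uu}v+B^*q+\Theta^*\lambda
\end{pmatrix}.
$$
We measure $\mathcal D\eta$ in the same norm as $\delta$.

**Lemma 7.1.** *At every test point,*
$$
\|(y,v)\|_{X^\infty}\le L\|\mathcal D\eta\|. \tag{7.1}
$$
*Moreover, for almost all $t$, all $v\in\mathbb R^m$ and all $\lambda$ supported in $J=J(t)$,*
$$
|v|\le L\max\{|\Theta^Jv|,\ |\mathcal H_{uu}v+\Theta^*\lambda|\}. \tag{7.2}
$$

*Proof.* Raise the multiplier by $\varepsilon'$, and move $(z,p,\varrho,\nu)$ by $\tau\eta$. Define $\delta_\tau$ as above, keeping $(d^3)^i$ fixed for $i\notin J(t)$. For small $\tau$, the multiplier stays nonnegative and the slack constraints stay slack. Therefore $z+\tau(y,v)=z_{h,\delta_\tau}$. Also $\delta_\tau=\delta_0+\tau\mathcal D\eta+o(\tau)$, with $\mathcal D$ taken at the raised multiplier. Apply (P), and let first $\tau$ and then $\varepsilon'$ tend to zero. This gives (7.1).

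Suppose that (7.2) fails on a set of positive measure. Then it fails by a fixed margin, for fixed $J$, $v$ and $\lambda$, on a set $E$ of positive measure. In (7.1) use $v1_E$, $\lambda1_E$ and $\varpi=0$. Let $y$ and $q$ start from zero and annihilate the first and fourth rows of $\mathcal D$. Then $\|y\|_\infty+\|q\|_\infty=O(\operatorname{meas}E)$, and shrinking $E$ gives a contradiction. ∎

Let $\Pi^J$ be the projection onto $\ker\Theta^J$. By a suitable choice of $\lambda$, (7.2) implies
$$
|v|\le L|\Pi^J\mathcal H_{uu}v|\quad\text{for }v\in\ker\Theta^J. \tag{7.3}
$$
Hence the system
$$
\Theta^Jv=a,\qquad\mathcal H_{uu}v+\Theta^*\lambda=b,\qquad\operatorname{supp}\lambda\subset J, \tag{7.4}
$$
is solvable for all $a\in\operatorname{range}\Theta^J$ and all $b$. Its solution $v$ is unique, and $|v|\le L\max\{|a|,|b|\}$. Taking $b=0$ shows that
$$
\|(\Theta^J)^+\|\le L. \tag{7.5}
$$
With $\lambda$ chosen of least norm, the solution of (7.4) is linear in $(a,b)$, with bounded measurable coefficients.

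**Lemma 7.2.** *Let $\bar\omega=(\bar z,\bar p,\bar h)\in\mathcal K$, $\bar\nu\in\Lambda(\bar\omega)$ and $\operatorname{supp}\bar\nu\subset\bar J\subset I(\bar\omega)$. Let $\varepsilon$ be small, let $(\widetilde z,\widetilde h)$ lie within $\varepsilon$ of $(\bar z,\bar h)$, and let $\mathcal N$ be any neighborhood of $(\widetilde z,\widetilde h)$. Then there is a test point of accuracy $c\varepsilon$ such that, on a set $E$ of positive measure,*
$$
(z(t),h(t))\in\mathcal N,\qquad|\omega(t)-\bar\omega|\le c\varepsilon,\qquad\nu(t)=\bar\nu,\qquad J(t)=\bar J .
$$

*Proof.* Choose a set $E$ of positive measure and very small diameter on which $|\omega_0(t)-\bar\omega|<\varepsilon$. Take $t_0\in E$, and put $x=x_0+\widetilde x-x_0(t_0)$. Set
$$
(u,h,\nu,J)=(\widetilde u,\widetilde h,\bar\nu,\bar J)\ \text{ on }E,\qquad (u,h,\nu,J)=(u_0,h_0,\nu_0,I_0)\ \text{ elsewhere}.
$$
Keep $\varrho_0$ and $h_0^0$, and let $p$ solve the adjoint equation with $p(0)=p_0(0)$. Then $\|p-p_0\|_\infty\le c(\varepsilon+\operatorname{meas}E)$, and all the requirements follow by continuity of the data. ∎

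**Proposition 7.3.** *If (P) holds, then $\Theta^{\bar J}$ has constant rank near $(\bar z,\bar h)$ for every $\bar\omega\in\mathcal K$ and every $\bar J$ supporting at $\bar\omega$. Also, (7.3) holds at $(\bar\omega,\bar\nu,\bar J)$ for the data of Lemma 7.2.*

*Proof.* Apply Lemma 7.2 and (7.5), and shrink $\mathcal N$. It follows that $\Theta^{\bar J}(\widetilde z,\widetilde h)$ has no singular value in $(0,1/L)$, for any $(\widetilde z,\widetilde h)$ in a ball about $(\bar z,\bar h)$. Singular values are continuous, so the rank is constant on this ball. Letting $\varepsilon\to0$ in (7.2) proves the second assertion. ∎

**Proposition 7.4.** *Properties (P) and (U) imply (R).*

*Proof.* Suppose that (R) fails at $\bar\omega$, and put $\bar J=I(\bar\omega)$. The inequality $\operatorname{rank}D_z\theta^{\bar J}>\operatorname{rank}\Theta^{\bar J}$ holds at points arbitrarily close to $(\bar z,\bar h)$. By Proposition 7.3, it holds on a neighborhood of each of them. Lemma 7.2 therefore gives a test point, a set $E$ of positive measure, and measurable unit vectors $\lambda_0(t)$ supported in $J(t)$, such that
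$$
\Theta^*\lambda_0=0,\qquad\Upsilon^*\lambda_0\ne0\qquad\text{on }E .
$$
Passing to a subset of $E$, we may assume that it lies in a short interval $[t_1,t_2]\subset(0,1)$.

For a scalar function $k\in L^\infty(E)$, extended by zero, define $\eta$ on $[t_1,t_2]$ as follows. Let $(v,\lambda_1)$ solve (7.4) with
$$
a=-\Theta^J(\Theta^J)^+\Upsilon^Jy,\qquad b=-\mathcal H_{ux}y-B^*q .
$$
Put $\lambda=\lambda_1+k\lambda_0$ and $\varpi=0$. Let $(y,q)$ annihilate the first and fourth rows of $\mathcal D$, with zero values at $t_1$. This is a linear initial value problem with bounded coefficients.

Since $L^\infty(E)$ has infinite dimension, some $k\ne0$ gives $y(t_2)=q(t_2)=0$. Extend the corresponding $\eta$ by zero. Only the third row of $\mathcal D\eta$ can be nonzero, and it is bounded by $c\|y\|_\infty$. Thus (7.1) gives
$$
\|(y,v)\|_{X^\infty}\le cL(t_2-t_1)\|\dot y\|_\infty .
$$
For a short interval this forces $(y,v)=0$. We are left with
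$$
\dot q+A^*q+\Upsilon^*\lambda=0,\qquad B^*q+\Theta^*\lambda=0,\qquad q(0)=q(1)=0 .
$$
Here $q\ne0$, for otherwise $\lambda_1=0$ and $k\Upsilon^*\lambda_0=0$.

Raise the multiplier $\nu$. For small $\tau$, all triples $(p+\tau q,\varrho,\nu+\tau\lambda)$ are then multipliers of the same stationary point of the same perturbed problem. This contradicts (U). ∎

**Proposition 7.5.** *Properties (P) and (R) imply (B1) and (B2).*

*Proof.* Let $\bar\omega\in\mathcal K$. By (R), near $(\bar z,\bar h)$ every $\lambda$ supported in $I(\bar\omega)$ with $\Theta^*\lambda=0$ also satisfies $\Upsilon^*\lambda=0$. Together with Proposition 7.3, this gives (B1)(b).

If (B1)(a) fails, there is $\lambda\ge0$, supported in $I(\bar\omega)$, with $\sum_i\lambda^i=1$ and $D_z\theta(\bar z,\bar h)^*\lambda=0$. Apply (P) with $d^3=-\varepsilon(1,\dots,1)$, and pass to the limit along times at which $\omega_0(t)\to\bar\omega$. We obtain a point $z'$ with $|z'-\bar z|\le c\varepsilon$ and $\langle\lambda,\theta(z',\bar h)\rangle\le-\varepsilon$. But the left side is $o(\varepsilon)$. Thus (B1) holds, and Lemma 2.1 is available.

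Suppose that (B2) fails, and take $\varpi\ne0$ orthogonal to all attainable values $\Xi y$. Let
$$
\dot q+(A-BN_0)^*q=0,\qquad q(1)=\Xi_1^*\varpi .
$$
The attainable values come from $\dot y=(A-BN_0)y+B\Pi_0v'$, with $y(0)$ and $v'$ arbitrary. Hence $q(0)=-\Xi_0^*\varpi$ and $\Pi_0B^*q=0$. By (2.5), there is a bounded $\lambda$, supported in $I_0(t)$, such that
$$
\dot q+A^*q+\Upsilon^*\lambda=0,\qquad B^*q+\Theta^*\lambda=0. \tag{7.6}
$$

We claim that every test point with $z=z_0$, $h=h_0$ and $J(t)\subset I_0(t)$ satisfies
$$
B^*q(t)\in\operatorname{range}(\Theta^{J(t)})^*. \tag{7.7}
$$
If not, solve (7.4) with $a=0$ and $b=-B^*q$, and call the solution $(v,\lambda')$. There is a set $E$ of positive measure on which $|v|$ is bounded away from zero. Enlarge $J(t)$ to $I_0(t)$ outside $E$, which gives another test point. In (7.1) use
$$
\eta=(y,\ v1_E,\ q+q',\ \varpi,\ \lambda+(\lambda'-\lambda)1_E),
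$$
where $y$ and $q'$ start from zero and annihilate the first and fourth rows of $\mathcal D$. Then $\|\mathcal D\eta\|=O(\operatorname{meas}E)$, which is impossible when $E$ is shrunk. This proves (7.7).

Choose $\nu\in\mathcal M$ with basic values, and put $J(t)=\operatorname{supp}\nu(t)$. By (2.6), $(z_0,p_0,\varrho_0,\nu,h_0,J)$ is a test point. By (7.7), (7.5) and (2.5), we may take $\lambda$ in (7.6) bounded and supported in $J(t)$.

Suppose that $\lambda\ne0$. Changing the sign of $(q,\varpi,\lambda)$ if necessary, we have a finite number
$$
\tau^*=\max\{\tau\ge0\mid\nu+\tau\lambda\ge0\ \text{a.e.}\}.
$$
The triple $(p_0+\tau^*q,\ \varrho_0+\tau^*\varpi,\ \nu^*)$, where $\nu^*=\nu+\tau^*\lambda$, is again a multiplier of $z_0$. By maximality, for every $\varepsilon>0$ there are an index $i$ and a set $E$ of positive measure on which
$$
\lambda^i<0,\qquad (\nu^*)^i\le\varepsilon\|\lambda\|_\infty .
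$$
On $E$, replace $(\nu^*)^i$ by zero and delete $i$ from $J(t)$. For small $\varepsilon$ this is still a test point. Now (7.7) says that $\Theta^*\lambda$ is spanned by the rows with indices in $J(t)\setminus\{i\}$. This contradicts $\lambda^i\ne0$, because the rows with indices in $J(t)$ are independent.

Therefore $\lambda=0$, and (7.6) gives
$$
\langle\varpi,\Xi y\rangle=\int_0^1\langle q,\dot y-Ay-Bv\rangle dt\quad\text{for all }(y,v)\in X^\infty .
$$
Perturb only the endpoint condition, by $d^2=\tau\varpi$, and take $(y,v)=z_{h_0,\delta}-z_0$. By (P), this pair is $O(\tau)$. The identity then becomes $\tau|\varpi|^2=o(\tau)$, a contradiction. ∎

**Proposition 7.6.** *Properties (P) and (R) imply (B3) and (B4).*

*Proof.* Consider a test point $(z_0,p_0,\varrho_0,\nu,h_0,J)$ for which $J(t)=\operatorname{supp}\nu(t)\subset I_\alpha(t)$ and $\Theta^{J(t)}$ has independent rows. By (7.5) and Lemma 2.2, the mapping given by the first three rows of $\mathcal D$ is surjective, from $X^\infty$ and from $X^2$, onto the corresponding spaces.

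The point $z_0$ minimizes the associated perturbed problem locally, also when the constraints in $J(t)$ are treated as equalities. By Lyusternik's theorem [7], every element of $V_\nu\cap X^\infty$ is tangent to a curve satisfying these equalities. Expanding the Lagrangian along this curve gives
$$
Q_\nu\ge0\quad\text{on }V_\nu\cap X^\infty. \tag{7.8}
$$

To prove (B3), let $\bar\omega\in\mathcal K$ and let $\bar\nu\in\Lambda(\bar\omega)$ be basic, with support $\bar J$. Put $\nu=\bar\nu$ on the set where $|\omega_0(t)-\bar\omega|<\varepsilon$. Elsewhere let $\nu(t)$ be a basic element of $\Lambda(\omega_0(t))$. By (2.5), the residuals are $O(\varepsilon)$, so (7.8) applies for small $\varepsilon$.

Take $\bar v\in\ker\Theta^{\bar J}(\bar\omega)$ and a subset $E$ of the first set. Put $v=1_E\Pi^{\bar J}(t)\bar v$. Lemma 2.2, with $a^1=Bv$ and $a^2=0$, gives a pair $(y,v')$ of supremum norm $O(\operatorname{meas}E)$ such that $(y,v+v')\in V_\nu$. Hence
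$$
0\le\int_E\langle v,\mathcal H_{uu}v\rangle dt+O((\operatorname{meas}E)^2).
$$
Divide by $\operatorname{meas}E$, shrink $E$, and then let $\varepsilon\to0$. This shows that $D^2_{uu}\mathcal H(\bar\omega,\bar\nu)$ is nonnegative on $\ker\Theta^{\bar J}(\bar\omega)$. By Proposition 7.3,
$$
\langle v,D^2_{uu}\mathcal H(\bar\omega,\bar\nu)v\rangle\ge L^{-1}|v|^2\quad\text{on }\ker\Theta^{\bar J}(\bar\omega). \tag{7.9}
$$
Convex combinations extend this to all elements of $\Lambda(\bar\omega)$, which proves (B3).

Now let $\nu\in\mathcal M$ have basic values, and suppose that
$$
\gamma_\nu=\inf\{Q_\nu(y,v)\mid(y,v)\in V_\nu,\ \|y\|_2^2+\|v\|_2^2=1\}<L^{-1}.
$$
On $V_\nu$ we have $\|y\|_\infty\le c(\|y\|_2+\|v\|_2)$, so $\gamma_\nu$ is finite. A minimizing sequence $(y_k,v_k)$ has a subsequence converging weakly in $X^2$ to some $(y,v)\in V_\nu$, with $y_k\to y$ uniformly.

The form $Q'=Q_\nu-\gamma_\nu(\|y\|_2^2+\|v\|_2^2)$ is nonnegative on $V_\nu$, and $Q'(y_k,v_k)\to0$. Hence
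$$
Q'(y_k-y,v_k-v)\to-Q'(y,v)\le0 .
$$
By (2.5) and (7.9), the left side is at least $(L^{-1}-\gamma_\nu)\|v_k-v\|_2^2-o(1)$. So the convergence is strong, and $(y,v)$ attains the infimum.

The multiplier rule in $X^2$ gives $q\in W^{1,2}$, $\varpi$ and $\lambda\in L^2$ such that
$$
\mathcal D\eta=(0,0,0,\gamma_\nu y,0,\gamma_\nu v).
$$
By the third and last rows, $\Theta^Jv$ and $\Pi^J(\mathcal H_{uu}-\gamma_\nu)v$ are bounded. By (7.5) and (7.9), $v$ and $\lambda$ are bounded, and hence $y,q\in W^{1,\infty}$. Now (7.8) gives $\gamma_\nu\ge0$, and (7.1) gives $1\le L\gamma_\nu$. This is a contradiction. Thus (B4) holds, with one constant, for all $\nu\in\mathcal M$ with basic values.

Finally, take any $\nu\in\mathcal M$ and $(y,v)\in V_\nu$. At each $t$, choose a basic $\widehat\nu(t)$ with support in $\operatorname{supp}\nu(t)$ and $\mathfrak a_{\widehat\nu}\le\mathfrak a_\nu$. Then $(y,v)\in V_{\widehat\nu}$ and $Q_\nu(y,v)\ge Q_{\widehat\nu}(y,v)$. This proves (B4). ∎

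**Bibliographical note.** The device of perturbing the problem so that the inequalities act as equalities comes from [4] and [13, Section 9]. So do the needle variations and the use of the spectrum. There the multipliers are assumed to be Lipschitz continuous, which gives the constraint qualifications directly. The constant rank argument in Proposition 7.3 is finite-dimensional in nature, whereas Proposition 7.4 and the proof of (B2) depend on the time variable. Attainment of $\gamma_\nu$ is the classical argument for Legendre forms [6].

## 8. Conclusion

The preceding results combine into the principal theorem.

**Theorem 8.1.** *Suppose that (I) and (II) hold.*

(a) *If (B1)–(B4) hold, then for $h$ near $h_0$ problem $(\mathrm O)_h$ has a locally unique stationary point. It is a local minimizer with uniform quadratic growth, and its costate is unique. The solution and the costate satisfy the Lipschitz estimate (5.3) for all $s\in[1,\infty]$. They are Bouligand differentiable for $s<\infty$, and the differential of the solution at $h_0$ is given by Theorem 6.1.*

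(b) *The following statements are equivalent:*

  (i) *(B1)–(B4) hold;*

  (ii) *(P) and (U) hold;*

  (iii) *(P) and (R) hold.*

*In particular, if $\theta$ does not depend on $x$, then (P) alone is equivalent to (B1)–(B4).*

(c) *Under (B1)–(B4), the multiplier $\nu$ is unique for all $(h,\delta)$ near $(h_0,0)$ if and only if the rows of $\Theta^{I(\omega)}(\omega)$ are linearly independent for every $\omega\in\mathcal K$. In that case $\nu$ is also Lipschitz continuous in $L^s$ for $s\le\infty$, and Bouligand differentiable for $s<\infty$.*

*Proof.* Part (a) consists of Theorems 5.3 and 6.1.

Problem $(\mathrm O)_{h,\delta}$ has the form $(\mathrm O)$ with the parameter $(h,\delta)$, and adding $\delta$ does not affect (B1)–(B4). So (i) implies (ii) by Theorem 5.3. Proposition 7.4 shows that (ii) implies (iii). Propositions 7.5 and 7.6 show that (iii) implies (i).

Suppose that the rows in (c) are independent. Then, with $J=I_\alpha(t)$ and $\alpha$ small, the components of $\nu$ in $J$ are given by $-((\Theta^J)^+)^*(D_u\mathcal H^0-e^4)$, and the others vanish. This is a $C^1$ function of $(\omega,e^4)$, so the estimates for $u$ in Sections 5 and 6 carry over to $\nu$.

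If the rows are dependent at $\bar\omega$, then by (B1)(b) the rows of $D_z\theta^{I(\bar\omega)}$ are dependent nearby. Take the test point of Lemma 7.2 with $\bar J=I(\bar\omega)$, and raise its multiplier. On $E$ we can then add to it a small nonzero element of $\ker D_z\theta^*$ supported in $\bar J$. So $\nu$ is not unique for the associated perturbation, which can be made arbitrarily small. ∎

By Remark 3.3, parts (a) and (c) contain the sufficiency part of [13, Theorem 10.1]. Part (c) also shows that linear independence is needed only to single out the multiplier $\nu$.

**Example 8.2.** Equality of the two ranks in (B1)(b) cannot be replaced by constancy of each of them. Minimize
$$
\tfrac12\int_0^1\big((u^1-1)^2+(u^2)^2\big)dt+\tfrac12x(0)^2
$$
subject to $\dot x=u^2$, $u^1-x\le0$ and $u^1+x\le0$. Take $z_0=0$, $p_0=0$ and $\nu_0=(\frac12,\frac12)$. Conditions (B1)(a) and (B2)–(B4) hold, and all the Jacobians are constant.

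For $k$ a positive multiple of $2\pi$, put $\zeta(t)=k^{-2}(1-\cos kt)$ and $d^3=(-\zeta,\zeta)$. The perturbed optimality system is solved by
$$
x=\zeta,\qquad u=(0,\dot\zeta),\qquad p=-\dot\zeta,\qquad\nu=\tfrac12(1-\cos kt,\ 1+\cos kt).
$$
Here $\|u\|_\infty=k^{-1}$, while $\|\delta\|=O(k^{-2})$. So (P) fails.

**Example 8.3.** In general, (P) alone does not imply (B1). Minimize $\frac12\int_0^1(u-1)^2dt$ subject to
$$
\dot x=0,\qquad x(0)=0,\qquad u-x\le0,\qquad u+x\le0 .
$$
For small $\delta$, the state is determined by $d^1$ and $d^2$, and
$$
u=\min\{x+(d^3)^1,\ -x+(d^3)^2\}.
$$
So (P) holds. But (R) fails, and for $\delta=0$ every solution of $|\dot p|\le1$, $p(1)=0$ is an adjoint function.

Two restrictions remain. The necessity statements concern additive perturbations, and we do not assert them for the general strong dependence condition (A4) of [13]. Also, Theorem 8.1 does not characterize (P) when (R) fails. In that case Proposition 7.4 shows that stability is possible only if arbitrarily small perturbations produce nonunique adjoint functions, as in Example 8.3.
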